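\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2cm]{geometry}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf On robust projection pursuit for ICA and infinitely divisible sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deflation-based independent component analysis (ICA) finds the sources one at a time by maximizing a projection index. The method is justified if the index is a contrast, that is, if it never ranks a sum of two independent variables above both summands. The standard contrasts are all discontinuous under gross errors. This paper determines which sources a robust contrast can detect. The boundary turns out to be infinite divisibility, not normality. Every contrast that is continuous in total variation attains its minimum at every infinitely divisible law with a density, and so cannot tell a Laplace, logistic, gamma or $t$ source from normal noise. This remains true if the best source is only required to be a local maximum. Conversely, we construct a contrast that is Lipschitz in the Kolmogorov distance and vanishes exactly at the infinitely divisible laws. Its deflation-based estimate needs no whitening and no moments. When none of the $p$ sources is infinitely divisible, the squared minimum distance index of the estimate is at most of order $\varepsilon+p\log p/n$, even if a small fraction $\varepsilon$ of the $n$ observations is replaced arbitrarily.
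\end{abstract}

\section{Introduction}

In the independent component (IC) model one observes
\begin{equation}\label{model}
x=\Omega z,
\end{equation}
where $\Omega$ is a nonsingular $p\times p$ matrix, $p\ge2$, and the sources $z_1,\dots,z_p$ are independent. Let $\mathcal C$ consist of the matrices with a single nonzero entry in every row and every column. A matrix $\Gamma$ is an unmixing matrix if $\Gamma\Omega\in\mathcal C$. Unmixing matrices are identified by the law of $x$ when at most one source is normal (Comon, 1994).

Deflation-based methods, such as those of Delfosse and Loubaton (1995) and Hyv\"arinen (1999), proceed as follows.
\begin{enumerate}
\item Choose an affine invariant functional $Q$ of a univariate distribution.
\item Find a vector $\gamma_1$ that maximizes $Q(\gamma^Tx)$.
\item Repeat the search under constraints that exclude the sources already found.
\end{enumerate}
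For the maximum in the second step to be attained at a source, whatever the sources are, one needs
\begin{equation}\label{huber}
Q(X+Y)\le\max\{Q(X),Q(Y)\}\quad\mbox{for independent $X$ and $Y$}.
\end{equation}
This inequality goes back to Donoho (1981) and Huber (1985). For $Q=|E\,G(\cdot)|$, applied to standardized variables, it is the condition under which Ilmonen, Nordhausen, Oja and Ollila (2012) show that deflation-based fastICA finds the sources.

Inequality (\ref{huber}) holds for the absolute standardized cumulants, for negentropy and for the standardized Fisher information (Huber, 1985). It also holds for the Wasserstein distance of the standardized variable from the normal law, which Laplante, Ambroise and Humbert (2026) and Jha, Besserve and Buchholz (2026) have recently used for ICA. All these indices involve the variance, and none of them is continuous under gross errors. A bounded fastICA nonlinearity does not remove the sensitivity to outliers (Ollila, 2010). Robust projection indices have been proposed, for example by Nason (2001), but not with the guarantee (\ref{huber}). Radoji\v{c}i\'c, Nordhausen and Oja (2020) point out that the usual quantile-based measures appear to lack the additivity properties from which (\ref{huber}) is derived. This leaves a basic question: can an index be robust and satisfy (\ref{huber}), and if so, which sources can it find?

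We answer this question completely. A source with a density can be detected by a robust index satisfying (\ref{huber}) if and only if it is not infinitely divisible, and one index detects all such sources. The usual motivation for projection pursuit is that sums of many independent terms are nearly normal. Once outliers are allowed, such sums can approach any infinitely divisible law, and the whole of this class takes over the role of the normal distribution.

To our knowledge, the closest negative result is that of Virta (2018). He uses the central limit theorem to show that an additive scatter functional cannot be weakly continuous. Additivity is much more restrictive than (\ref{huber}), which does have nontrivial robust solutions. On the positive side, heavy tails and outliers have been handled with multivariate criteria and algorithms; see Chen and Bickel (2005), Anderson et al.\ (2015), Kothari and Steurer (2017), Jia, Kothari and Vempala (2023) and Leyder et al.\ (2025). These works do not provide a robust solution of (\ref{huber}).

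Our proofs borrow several classical ideas from the theory of sums of independent variables. These are the constructions of Khintchine and Doeblin for domains of partial attraction (Feller, 1971, Chapter XVII), the accompanying compound Poisson laws behind Kolmogorov's uniform limit theorems (Arak and Zaitsev, 1988), and the Fourier approach to the Kolmogorov--Rogozin inequality (Esseen, 1966).

The paper is arranged as follows. Section \ref{sec:def} defines robust contrasts and states the characterization. Section \ref{sec:barrier} shows what they cannot detect. Section \ref{sec:new} introduces the new index and the corresponding unmixing functional, and gives a finite-sample bound for the estimate. The main proofs are collected in the Appendix.

\section{Contrast functionals}\label{sec:def}

We apply functionals to random variables and to their laws interchangeably. Let $\mathcal F$ be the set of laws on $\mathbb R$ with a density. Let $\mathcal I$ be the set of infinitely divisible laws on $\mathbb R$, point masses included. Recall that $\mathcal I$ is closed under affine maps, convolution and weak limits.

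\subsection{Formal definition}

\begin{definition}
A functional $Q:\mathcal F\to\mathbb R$ is a projection index if $Q(aX+b)=Q(X)$ for all $a\ne0$ and all $b$. It is
\begin{enumerate}
\item a contrast if it satisfies (\ref{huber}) on $\mathcal F$,
\item a local contrast if, for all independent $X$ and $Y$ with laws in $\mathcal F$ and $Q(Y)<Q(X)$, there is an $\varepsilon_0>0$ such that $Q(X+\varepsilon Y)\le Q(X)$ for $0<\varepsilon<\varepsilon_0$, and
\item robust if it is continuous in total variation.
\end{enumerate}
\end{definition}

Every contrast is a local contrast. The second notion asks only that, in a bivariate IC model, the source with the larger index is a local maximum. Spurious maxima are allowed, and $\varepsilon_0$ may depend on both laws.

\begin{remark}
Continuity in total variation is a mild requirement. It follows from weak continuity, which underlies qualitative robustness in the sense of Hampel (1971). It also follows if every $\varepsilon$-contamination changes $Q$ by at most a fixed multiple of $\varepsilon$. Finally, it is necessary for $Q$ to have an estimate that is uniformly consistent on some total variation neighborhood of each law. Indeed, for fixed $n$, the law of the sample is continuous in total variation.
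\end{remark}

\subsection{The characterization}

\begin{theorem}\label{th:main}
For $F\in\mathcal F$, the following statements are equivalent.
\begin{enumerate}
\item $F$ is infinitely divisible.
\item Every robust local contrast attains its minimum at $F$.
\item Every robust contrast attains its minimum at $F$.
\end{enumerate}
Moreover, there is a single nonnegative contrast, Lipschitz in the Kolmogorov distance, whose zeros are exactly the infinitely divisible laws.
\end{theorem}

The implication from 1 to 2 is Theorem \ref{th:barrier}, and the one from 2 to 3 is immediate. The remaining claims follow from Theorem \ref{th:index}.

Both sides of the dichotomy contain familiar distributions (Steutel and van Harn, 2004). The normal, Laplace, logistic, Student $t$, gamma, lognormal and stable laws are infinitely divisible. A nondegenerate law is not infinitely divisible if it has bounded support, if its excess kurtosis is negative, or if its characteristic function has a real zero. Non-normal finite mixtures of normal laws are not infinitely divisible either.

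Consider model (\ref{model}) with sources that have densities. If two of the sources are infinitely divisible, then so are all their linear combinations, and every robust contrast is constant on the plane they span. If at most one source is infinitely divisible, Theorem \ref{th:fisher} recovers an unmixing matrix. For robust projection pursuit, the condition ``at most one normal source'' thus becomes ``at most one infinitely divisible source''. For example, in the simulation study of Ilmonen et al.\ (2012), a robust contrast can find the $beta(3,3)$ source, but none can separate the Laplace source from the logistic one.

\section{On robust contrasts}\label{sec:barrier}

\subsection{Infinitely divisible sources}

\begin{theorem}\label{th:barrier}
Let $Q$ be a robust local contrast. If $X$ has a density and $U$ is infinitely divisible and independent of $X$, then
\[
Q(X+U)\le Q(X).
\]
If $U$ also has a density, then $Q(U)\le Q(X)$. Hence $Q$ is constant on $\mathcal I\cap\mathcal F$ and attains its minimum there.
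\end{theorem}

The idea is to add rare and distant outliers to a source without changing its index much. Small multiples of the contaminated source then look like increments of a Poisson process, and adding them cannot increase the index. Sums of rescaled Poisson variables approximate every infinitely divisible law.

\begin{corollary}
Let $Q$ be a robust projection index that takes different values at two laws in $\mathcal I\cap\mathcal F$. Then there are independent $X$ and $Y$, with smooth and compactly supported densities, such that
\[
Q(X+Y)>\max\{Q(X),Q(Y)\}.
\]
\end{corollary}

\begin{proof}
By Theorem \ref{th:barrier}, some pair of laws violates (\ref{huber}). The violating pairs form an open set in total variation, and smooth compactly supported densities are dense in $\mathcal F$.
\end{proof}

For example, take the fastICA criterion with a bounded, even and continuous $G$, and replace the mean and the standard deviation by location and scale functionals that are continuous in total variation. If the resulting index distinguishes the Laplace law from the normal law, then there is a bivariate IC model with bounded sources in which neither source maximizes it.

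\subsection{A simple example}

It is not obvious that a nonconstant robust contrast exists. Let $\phi$ be the characteristic function of $X$, and put
\[
Q_0(X)=\sup_{t>0}f(|\phi(t)|,|\phi(2t)|),\qquad f(a,b)=\frac{(a^4-b)_+}{a^{-1}-1},
\]
with $f(0,b)=f(1,1)=0$. Under convolution, both $a$ and $b$ multiply. The numerator of $f$ is then subadditive and the denominator is superadditive, so $Q_0$ is a contrast.

The arguments of $f$ lie in the compact set $\{(a,b)\in[0,1]^2:1-b\le4(1-a)\}$. On this set $(a^4-b)_+\le6(1-a)^2$, so $f$ is uniformly continuous there and $Q_0$ is robust. If $X$ has a finite negative fourth cumulant $k_4$, then
\[
4\log|\phi(t)|-\log|\phi(2t)|=-k_4t^4/2+o(t^4),
\]
and so $Q_0(X)>0$.

This index depends on $|\phi|$ only and is not suited to empirical distributions. It does show the mechanism that we use next. The departure from infinite divisibility is subadditive, and for a nearly constant variable it is of second order in the spread. It can therefore be divided by a superadditive measure of spread without losing continuity.

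\section{A new index for projection pursuit}\label{sec:new}

\subsection{Distance from infinite divisibility}

In this section the laws are arbitrary. Write $\kappa(y)=e^{-y^2/2}$ and $\tilde X=X-X'$, where $X'$ is an independent copy of $X$. The concentration and the spread of $X$ are
\[
c(X)=E\kappa(\tilde X)\in(0,1]\quad\mbox{and}\quad v(X)=1-c(X).
\]
The spread vanishes only if $X$ is degenerate. Otherwise $v(aX)$ is continuous and strictly increasing in $|a|$. Put
\[
\rho(X,Y)=\sup_y|E\kappa(X-y)-E\kappa(Y-y)|\quad\mbox{and}\quad
\Delta(X)=\inf_{U\in\mathcal I}\rho(X,U).
\]

\begin{definition}
Let $q(X)=0$ for degenerate $X$, and otherwise let
\[
q(X)=\left(\frac{\Delta(X)}{v(X)}\right)^2\exp\left\{48-\frac{48}{c(X)^2}\right\}.
\]
The indivisibility index of $X$ is $Q^*(X)=\sup_{a>0}q(aX)$.
\end{definition}

Shifts and sign changes do not affect $q$, so $Q^*$ is affine invariant. The constant 48 is chosen for convenience in the proofs. The following lemma is the main tool. Its second part is a quantitative form of (\ref{huber}) that does not depend on the number of summands.

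\begin{lemma}\label{lem:q}
The functional $q$ has the following properties.
\begin{enumerate}
\item $q\le2v$ and $\sqrt q\le\min\{22v,\ 2c/11\}$.
\item If $X$ and $Y$ are independent, then
\begin{equation}\label{two}
q(X+Y)\le e^{-2\min\{v(X),v(Y)\}}\max\{q(X),q(Y)\}.
\end{equation}
If $S$ is the sum of independent $Y_1,\dots,Y_k$, then there is an index $j$ such that
\begin{equation}\label{many}
q(S)\le e^{-v(S-Y_j)}\max_iq(Y_i).
\end{equation}
\item $|q(X)-q(Y)|\le60\rho(X,Y)$ for all $X$ and $Y$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:index}
The indivisibility index satisfies the following conditions.
\begin{enumerate}
\item $0\le Q^*(X)<1$, and $Q^*(X)=0$ if and only if $X$ is infinitely divisible.
\item $|Q^*(F)-Q^*(G)|\le120\sup_y|F(y)-G(y)|$ for all distribution functions $F$ and $G$.
\item Inequality (\ref{huber}) holds for all independent $X$ and $Y$.
\item Let $X$ have no atoms and $Q^*(X)>0$, and let $Y$ be nondegenerate and independent of $X$. Then (\ref{huber}) is strict. Also, $Q^*(X+\varepsilon Y)<Q^*(X)$ for all sufficiently small $\varepsilon\ne0$.
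\end{enumerate}
\end{theorem}

The same construction describes all the classes of laws that a weakly continuous contrast can treat as noise.

\begin{theorem}\label{th:class}
A set $\mathcal N\subset\mathcal F$ is the set of minimizers of a weakly continuous contrast if and only if it is weakly closed in $\mathcal F$, is closed under nonsingular affine maps and convolution, and contains $\mathcal I\cap\mathcal F$.
\end{theorem}

\subsection{Deflation-based functional}

We allow the infinitely divisible part of the model to have dependent coordinates. Assume that
\begin{equation}\label{model2}
x=\Omega z,\qquad z=(z_1,\dots,z_m,w^T)^T,
\end{equation}
where $z_1,\dots,z_m,w$ are independent, none of $z_1,\dots,z_m$ is infinitely divisible, and $b^Tw$ is nondegenerate and infinitely divisible for every $b\ne0$. The block $w$ is absent if $m=p$. Every IC model with nondegenerate sources has this form after reordering. The block $w$ may also be, for example, a multivariate $t$ or stable vector.

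The covariance constraints of fastICA are replaced by constraints on a smoothed Kendall's tau. Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. For a pair $(X,Y)$ with an independent copy $(X',Y')$, put
\[
\tau(X,Y)=E[\psi(X-X')\psi(Y-Y')].
\]
This is zero if $X$ and $Y$ are independent.

\begin{definition}\label{def:defl}
For $k=1,2,\dots$, the vector $\gamma_k$ maximizes $q(\gamma^Tx)$ over
\[
\mathcal A_k=\left\{\gamma\in\mathbb R^p:\ |\tau(\gamma^Tx,\gamma_l^Tx)|\le q(\gamma^Tx)/10\ \mbox{ for all }l<k\right\}.
\]
\end{definition}

The length of $\gamma$ is free, so the first step is the maximization of $Q^*$ over directions. The set of solutions is affine equivariant: if the $\gamma_k$ are solutions for $x$, then the $A^{-T}\gamma_k$ are solutions for $Ax+b$.

\begin{theorem}\label{th:fisher}
Assume (\ref{model2}), where $z_1,\dots,z_m$ have no atoms. Then the maxima in Definition \ref{def:defl} are attained for $k\le m$. For every choice of the maximizers,
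\[
\gamma_k^Tx=a_kz_{j_k},\qquad k=1,\dots,m,
\]
where $a_k\ne0$ and $(j_1,\dots,j_m)$ is a permutation of $(1,\dots,m)$ along which $Q^*(z_j)$ is nonincreasing. The set $\mathcal A_{m+1}$ consists exactly of those $\gamma$ for which $\gamma^Tx$ is a linear function of $w$.
\end{theorem}

If $m=p$, then $\Gamma=(\gamma_1,\dots,\gamma_p)^T$ is therefore an unmixing matrix. If $m=p-1$, any nonzero vector in $\mathcal A_p$ can be used as the last row. The sources may be identically distributed.

\subsection{Finite-sample and asymptotic behavior}

Take a random sample of size $n$ from (\ref{model2}), and let at most $\varepsilon n$ of the observations be replaced by arbitrary points, which may depend on the sample. Write $\hat q(\gamma)$ and $\hat\tau(\gamma,\gamma')$ for $q(\gamma^Tx)$ and $\tau(\gamma^Tx,\gamma'^Tx)$ evaluated at the empirical distribution of the resulting data. Define $\hat{\mathcal A}_k$ from $\hat q$, $\hat\tau$ and $\hat\gamma_1,\dots,\hat\gamma_{k-1}$ as above. Let $\hat\gamma_k$ be any vector in $\hat{\mathcal A}_k$ at which $\hat q$ is within $1/n$ of its supremum over this set. Such a vector exists because $0\in\hat{\mathcal A}_k$.

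For $m=p$, we measure the error of $\hat\Gamma=(\hat\gamma_1,\dots,\hat\gamma_p)^T$ by the minimum distance index of Ilmonen et al.\ (2012),
\[
\hat D=\frac1{\sqrt{p-1}}\inf_{C\in\mathcal C}\|C\hat\Gamma\Omega-I_p\|,
\]
where the norm is the Frobenius norm. This index depends on the scales of the sources. If $Q^*(z_j)\ge\lambda>0$, then $\sup_av(az_j)\ge\lambda/2$ by Lemma \ref{lem:q}. We may thus fix the scales by requiring $v(z_j)=\lambda/4$.

\begin{theorem}\label{th:sample}
There is an absolute constant $K$ with the following property. Assume (\ref{model2}) with $Q^*(z_j)\ge\lambda>0$ and $v(z_j)=\lambda/4$ for $j\le m$. Let $0<\eta<1$, and assume that
\[
r=\varepsilon+\frac{p\log p+\log(1/\eta)}n\le\frac{\lambda^4}K.
\]
Then, with probability at least $1-\eta$, the following holds for all replacements and all choices of the estimates. There is a permutation $(j_1,\dots,j_m)$ of $(1,\dots,m)$ such that
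\[
\hat\gamma_k^Tx=a_kz_{j_k}+u_k,\qquad |a_k|\ge1,\qquad v(u_k)\le Kr/\lambda^2,\qquad k=1,\dots,m,
\]
where $u_k$ is a linear function of the coordinates of $z$ other than $z_{j_k}$. Here $x$ is a new observation, and $v(u_k)$ is computed with $\hat\gamma_k$ held fixed. If $m=p$, then also
\[
\hat D^2\le Kr/\lambda^3.
\]
\end{theorem}

The sources enter the bound only through $\lambda$. They need not have moments or densities, and the tolerated fraction of outliers depends on neither $p$ nor $\Omega$. For fixed $p$ and clean data, $\hat D=O_P(n^{-1/2})$ in every IC model without infinitely divisible sources.

\begin{remark}
Auddy and Yuan (2023) show that the minimax rate for whitened data is $\sqrt{p/n}$, assuming more than eight moments and excess kurtoses bounded away from zero. They also show that maximizing the sample kurtosis fails when $n\ll p^2$. For fixed $\lambda$ and $\varepsilon=0$, Theorem \ref{th:sample} gives the order $\sqrt{p/n}$ up to a factor $\sqrt{\log p}$, by direct maximization of a sample index.
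\end{remark}

\section{Summary}

Robust projection pursuit can detect exactly the sources that are not infinitely divisible. Among laws with densities, the infinitely divisible ones minimize every robust contrast, and even every robust local contrast. The indivisibility index detects all the others. It also gives a deflation-based unmixing estimate that is affine equivariant, root-$n$ consistent and resistant to a dimension-free fraction of outliers.

The negative result concerns indices that depend only on the law of a single projection. It does not rule out robust separation of infinitely divisible sources by criteria that use the joint distribution, including criteria applied after whitening with a robust scatter matrix. The positive result is statistical. We give no efficient algorithm for maximizing $\hat q$ and no limiting distribution, and we do not claim that the dependence of the bound on $\lambda$ or $\varepsilon$ is optimal.

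\section*{Appendix}

Below, $T$ is a standard normal variable, independent of everything else, and $\phi_X$ is the characteristic function of $X$. Absolute constants are denoted by $K$ and may change from line to line.

\subsection*{The Proof of Theorem \ref{th:barrier}}

For laws $R$ and $R'$, let $d(R,R')$ be the infimum of $E\min\{1,|V-V'|\}$ over all couplings with $V\sim R$ and $V'\sim R'$. This is a complete metric for weak convergence, and
\[
d(R*S,R'*S')\le d(R,R')+d(S,S').
\]
If $F\in\mathcal F$, then the map $R\mapsto F*R$ is continuous from $d$ to total variation, because translation is continuous in $L_1$. Let $P_u$ be the Poisson law with mean $u\ge0$. Let $F$ be the law of $X$, and fix a level $t>Q(F)$.

\medskip\noindent{\it Step 1: a contaminated source.}
By conditioning $F$ on a large interval, we find a variable $Y_0$ with a density such that $|Y_0|\le B<\infty$ and $Q(Y_0)<t$. For $0<\omega<1$ and $k\ge1$, put $\omega_k=\omega2^{-k^2}$ and $M_k=2^{k^3}$. Let $J$ be independent of $Y_0$, equal to $M_k$ with probability $\omega_k$, and zero with the remaining probability. The law of $Y=Y_0+J$ is within $\omega$ of that of $Y_0$ in total variation. Fix $\omega$ so small that $Q(Y)<t$.

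Let $R_k$ be the law of $Y/M_k$. Couple $Y/M_k$ with the Bernoulli variable $1\{J=M_k\}$, whose law is within $\omega_k^2$ of $P_{\omega_k}$ in total variation. This gives, as $k\to\infty$,
\begin{equation}\label{poisson}
d(R_k,P_{\omega_k})\le\frac{B+M_{k-1}}{M_k}+\sum_{l>k}\omega_l+\omega_k^2=o(\omega_k).
\end{equation}
In particular, $d(R_k,P_0)\le2\omega_k$ for large $k$.

\medskip\noindent{\it Step 2: small increments.}
The set $\mathcal K=\{R:Q(F*R)\le t\}$ is closed for $d$ and contains $P_0$. If $R\in\mathcal K$, then $R*R_k\in\mathcal K$ for all large $k$. When $Q(F*R)<t$, this follows from continuity. When $Q(F*R)=t>Q(Y)$, it follows from the definition of a local contrast.

\medskip\noindent{\it Step 3: Poisson noise.}
We use the principle of Ekeland (1974), as is customary in proofs of flow invariance (Brezis and Browder, 1976). It states that if $f$ is continuous and bounded below on a nonempty complete metric space and $\theta>0$, then there is a point $y$ with $f(y')\ge f(y)-\theta\,\mathrm{dist}(y,y')$ for all $y'$.

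Fix $\ell>0$ and $\delta>0$. The set
\[
\mathcal E=\{(u,R)\in[0,\ell]\times\mathcal K:\ d(R,P_u)\le\delta u\}
\]
is nonempty, and it is complete for the metric $|u-u'|+d(R,R')$. Taking $f(u,R)=-u$, we obtain a point $(u,R)\in\mathcal E$ such that
\[
u'-u\le\tfrac14\{|u'-u|+d(R,R')\}\quad\mbox{for all }(u',R')\in\mathcal E.
\]
Suppose that $u<\ell$. By (\ref{poisson}) and Step 2, $(u+\omega_k,R*R_k)\in\mathcal E$ for large $k$. The last display then gives $\omega_k\le3\omega_k/4$, which is impossible. Hence $u=\ell$, and $P_\ell$ is within $\delta\ell$ of $\mathcal K$. Since $\delta$ is arbitrary and $\mathcal K$ is closed, $P_\ell\in\mathcal K$. Letting $t\downarrow Q(F)$, we get $Q(X+N)\le Q(X)$ for every Poisson variable $N$ independent of $X$.

\medskip\noindent{\it Step 4: general noise.}
For $a\ne0$, we have $Q(X+aN)=Q(X/a+N)\le Q(X)$. By iteration, $Q(X+U)\le Q(X)$ whenever $U=b+a_1N_1+\dots+a_kN_k$ with independent Poisson variables $N_i$. These laws are weakly dense in $\mathcal I$ by the L\'evy--Khintchine formula, so the first claim follows by continuity.

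If $U$ has a density, then the law of $aX+U$ tends to that of $U$ in total variation as $a\downarrow0$. Since $Q(aX+U)\le Q(aX)=Q(X)$, we obtain $Q(U)\le Q(X)$. \qed

\subsection*{The Proof of Lemma \ref{lem:q}}

We first prove the following inequalities for independent $X$ and $Y$:
\begin{align}
&v(X)\le v(X+Y)\le v(X)+v(Y)\le v(X+Y)+3v(X)v(Y),\label{v1}\\
&c(X+Y)^{-2}\ge c(X)^{-2}+v(Y)/6,\label{v2}\\
&E\min\{1,\tilde X^2\}\le3v(X),\qquad\Delta(X)\le22v(X)^2.\label{v3}
\end{align}

Put $A=|\phi_X(T)|^2$ and $B=|\phi_Y(T)|^2$. Then $c(X)=EA$, $c(Y)=EB$ and $c(X+Y)=E[AB]$. This gives the first inequality in (\ref{v1}) and the identity
\[
v(X)+v(Y)-v(X+Y)=E[(1-A)(1-B)]\ge0.
\]
With $\kappa=\kappa(y)$, we have
\[
E(1-\cos Ty)^2=\tfrac32-2\kappa+\tfrac12\kappa^4=\tfrac12(1-\kappa)^2(3+2\kappa+\kappa^2)\le3(1-\kappa)^2.
\]
Since $1-A=E[1-\cos T\tilde X\mid T]$, Minkowski's inequality gives $\|1-A\|_2\le\sqrt3\,v(X)$. The same bound holds for $B$ and $Y$, and the Cauchy--Schwarz inequality completes the proof of (\ref{v1}).

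For (\ref{v2}), fix $y\ne0$ and put $V=(1-\cos Ty)/(1-\kappa(y))$ and $L=2\pi/|y|$. If $V\le u$, then
\[
|\sin(Ty/2)|\le\xi,\quad\mbox{where}\quad\xi=\sqrt{u(1-\kappa(y))/2}\le\sqrt u\,\min\{2^{-1/2},|y|/2\}.
\]
In that case $T$ is within $\xi L/2$ of $L\mathbb Z$. By unimodality, the density of $T$ modulo $L$ is at most $(2\pi)^{-1/2}+1/L$. Hence
\[
P(V\le u)\le\xi\left(1+\sqrt{2\pi}/|y|\right)\le\left(2^{-1/2}+\sqrt{2\pi}/2\right)\sqrt u\le2\sqrt u.
\]
As $0\le A\le1$, it follows that
\[
E[AV]=\int_0^\infty E[A\,1\{V>u\}]\,du\ge\int_0^\infty(c(X)-2\sqrt u)_+\,du=c(X)^3/12.
\]
Multiply by $1-\kappa(y)$ and average over the law of $\tilde Y$. This gives $c(X)-c(X+Y)\ge c(X)^3v(Y)/12$, and (\ref{v2}) follows from the convexity of $c\mapsto c^{-2}$.

The first part of (\ref{v3}) holds because $1-\kappa(y)\ge\min\{1,y^2\}/3$. After a shift of $X$, we may therefore assume that $E\min\{1,X^2\}\le3v$, where $v=v(X)$. Put $X_0=X1\{|X|\le1\}$, and let $\phi$ be the characteristic function of $X-EX_0$. Comparison with $X_0-EX_0$ gives
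\[
|\phi(t)-1|\le t^2EX_0^2/2+2P(|X|>1)\le3v\max\{2,t^2/2\}.
\]
The function $e^{\phi-1}$ is the characteristic function of a compound Poisson law. Also, $|e^\zeta-1-\zeta|\le|\zeta|^2/2$ if $\mathrm{Re}\,\zeta\le0$, and $E\kappa(X-y)=E[\phi_X(T)e^{-iTy}]$. Thus
\[
\Delta(X)\le E\left|\phi(T)-e^{\phi(T)-1}\right|\le\tfrac92v^2E(4+T^4/4)\le22v^2.
\]

\medskip\noindent{\it Part 1.}
Since $c^{-2}-1\ge-2\log c$, the exponential factor in $q$ is at most $c^{96}$. By (\ref{v3}), $\sqrt q\le22vc^{48}$. We now use $v^jc^k\le v^je^{-kv}\le(j/(ek))^j$. It gives $\sqrt q\le22c/(47e)\le2c/11$ and $q\le484v/(96e)\le2v$.

\medskip\noindent{\it Part 2.}
Put $h=v\exp\{24/c^2-24\}$, so that $\Delta=h\sqrt q$. Convolution with a common law does not increase $\rho$, and $\mathcal I$ is closed under convolution. Hence $\Delta(X+Y)\le\Delta(X)+\Delta(Y)$.

Assume that $v(Y)\le v(X)$. By (\ref{v1}),
\[
v(X)+v(Y)\le v(X+Y)\{1+3v(Y)\}\le v(X+Y)e^{3v(Y)}.
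\]
By (\ref{v2}), $24/c(X+Y)^2\ge24/c(X)^2+4v(Y)$. Since $c(X)\le c(Y)$, we get
\[
h(X+Y)\ge e^{v(Y)}\{v(X)+v(Y)\}\,e^{24/c(X)^2-24}\ge e^{v(Y)}\{h(X)+h(Y)\}.
\]
On the other hand, $\Delta(X+Y)\le\{h(X)+h(Y)\}\max\{q(X),q(Y)\}^{1/2}$. This proves (\ref{two}).

For (\ref{many}), put $M=\max_iq(Y_i)$. By (\ref{two}), every sum of some of the $Y_i$ has $q\le M$. We may assume that $q(S)>0$ and write $q(S)=e^{-2\delta}M$ with $\delta\ge0$. If $v(S)\le\delta$, then any $j$ will do. Otherwise, let $j$ be the first index with $v(Y_1+\dots+Y_j)>\delta$. Applying (\ref{two}) to this partial sum and the rest gives $v(Y_{j+1}+\dots+Y_k)\le\delta$. We also have $v(Y_1+\dots+Y_{j-1})\le\delta$. Thus $v(S-Y_j)\le2\delta$ by (\ref{v1}), as required.

\medskip\noindent{\it Part 3.}
Regard $q$ as a function of $(\Delta,v)$ on the region $0\le\Delta\le22v^2$, $0\le v<1$. It is continuous at the origin. Elsewhere,
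\[
\left|\frac{\partial q}{\partial\Delta}\right|\le44,\qquad
\left|\frac{\partial q}{\partial v}\right|=q\left(\frac2v+\frac{96}{c^3}\right)\le484\,(2vc^{96}+96v^2c^{93})\le8.
\]
Two points with $v_1\le v_2$ can be joined inside the region through $(\Delta_1,v_2)$. Finally, $|\Delta(X)-\Delta(Y)|\le\rho(X,Y)$, and replacing one copy at a time shows that $|v(X)-v(Y)|\le2\rho(X,Y)$. \qed

\subsection*{The Proof of Theorem \ref{th:index}}

The bounds in condition 1 follow from Lemma \ref{lem:q}, and $Q^*$ clearly vanishes on $\mathcal I$. If $Q^*(X)=0$, then $\Delta(X)=0$. There are then infinitely divisible $U_n$ such that the densities of $U_n+T$ converge pointwise to the density of $X+T$. By Scheff\'e's lemma, the characteristic functions converge. Dividing them by $e^{-t^2/2}$ shows that $U_n\to X$ in distribution, so $X$ is infinitely divisible.

The function $\kappa$ has total variation 2. Integration by parts thus bounds $\rho$ by twice the Kolmogorov distance, which is scale invariant. Condition 2 now follows from part 3 of Lemma \ref{lem:q}. Condition 3 follows from (\ref{two}) applied to $aX$ and $aY$.

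For condition 4, note that $q(aX)$ is continuous in $a$ and is at most $\min\{2v(aX),c(aX)^2\}$. If $X$ has no atoms, this bound tends to zero as $a\to0$ and as $a\to\infty$. Hence the supremum defining $Q^*(X)$ is attained. The same holds for $X+Y$, and (\ref{two}) at a maximizing scale gives strict inequality in (\ref{huber}).

Next choose $a_1$ with $c(a_1X)^2<Q^*(X)$. Let $\varepsilon\ne0$ be so small that $2v(a_1\varepsilon Y)\le Q^*(X)$, and let $a>0$ be a maximizing scale for $X+\varepsilon Y$. If $a\ge a_1$, then $q(aX+a\varepsilon Y)\le c(aX)^2<Q^*(X)$. If $a<a_1$, then $q(a\varepsilon Y)\le Q^*(X)$, and (\ref{two}) gives the strict inequality. \qed

\subsection*{The Proof of Theorem \ref{th:class}}

The set of minimizers of a weakly continuous contrast contains $\mathcal I\cap\mathcal F$ by Theorem \ref{th:barrier}. The three closure properties follow from continuity, affine invariance and (\ref{huber}).

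Conversely, let $\bar{\mathcal N}$ be the weak closure of $\mathcal N$ among all laws. It is closed under convolution and nonsingular affine maps. It contains $\mathcal I$, because $U+aT\to U$ in distribution as $a\to0$. Replace $\mathcal I$ by $\bar{\mathcal N}$ in the definition of $\Delta$. The proofs of Lemma \ref{lem:q} and Theorem \ref{th:index} use no other properties of $\mathcal I$. They therefore give a contrast that is Lipschitz in the Kolmogorov distance, and hence weakly continuous on $\mathcal F$. Its zero set in $\mathcal F$ is $\bar{\mathcal N}\cap\mathcal F=\mathcal N$. \qed

\subsection*{The Proof of Theorem \ref{th:fisher}}

We first record three properties of $\tau$. If $Z$ and $U$ are independent, then
\begin{equation}\label{tau1}
|\tau(aZ+U,bZ)|\ge c(U)\min\{v(aZ),v(bZ)\}.
\end{equation}
To see this, put $H(y)=E\psi(y+\tilde U)$. By the symmetry of $\tilde U$, the function $H$ is odd, and
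\[
H'(y)=\psi'(y)E[\kappa(\tilde U)\cosh(y\tilde U)]\ge c(U)\psi'(y).
\]
Thus $H(y)$ has the sign of $y$, and $|H(y)|\ge c(U)|\psi(y)|$. The integrand in $\tau(aZ+U,bZ)=E[H(a\tilde Z)\psi(b\tilde Z)]$ has constant sign, so
\[
|\tau(aZ+U,bZ)|\ge c(U)\,E\left[\psi(\min\{|a|,|b|\}\tilde Z)^2\right].
\]
Comparing the bivariate standard normal measure of a square with that of its inscribed disc gives $\psi(y)^2\ge1-\kappa(y)$. This proves (\ref{tau1}).

Since $c(U)\ge c(aZ+U)$, part 1 of Lemma \ref{lem:q} and (\ref{tau1}) show that
\begin{equation}\label{tau2}
|\tau(aZ+U,bZ)|\ge\tfrac14\min\{q(aZ+U),\,q(aZ),\,q(bZ)\}.
\end{equation}
Finally, $|\psi(y+u)-\psi(y)|\le2\min\{1,|u|\}$. By (\ref{v3}), for any joint law of $(X,Y,U)$,
\begin{equation}\label{tau3}
|\tau(X,Y+U)-\tau(X,Y)|\le4\sqrt{v(U)}.
\end{equation}

By equivariance we may take $\Omega=I_p$. For $g=(g_1,\dots,g_m,b^T)^T$, we call $g_1z_1,\dots,g_mz_m$ and $b^Tw$ the terms of $g^Tz$. They are independent, and $q(b^Tw)=0$.

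Assume that $\gamma_l^Tz=a_lz_{j_l}$ for $l<k$, with distinct indices $j_l\le m$ and $a_l\ne0$. Let $J$ be the set of the remaining indices in $\{1,\dots,m\}$. Take $g\in\mathcal A_k$ with $t=q(g^Tz)>0$. Since $\mathcal A_k\subset\mathcal A_l$, we have $q(a_lz_{j_l})\ge t$ for $l<k$. It follows that $q(g_{j_l}z_{j_l})<t/2$, since otherwise (\ref{tau2}) would give $|\tau(g^Tz,\gamma_l^Tz)|\ge t/8>t/10$. By (\ref{many}), $J$ is then nonempty and
\[
t\le e^{-v(u)}Q_J,\qquad Q_J=\max_{j\in J}Q^*(z_j),
\]
where $u$ is the sum of all the terms but one.

Let $k\le m$. All multiples of the coordinate vectors $e_j$, $j\in J$, belong to $\mathcal A_k$, and the supremum defining $Q^*(z_j)$ is attained. Hence the maximum over $\mathcal A_k$ is attained and equals $Q_J$. For a maximizer we have $v(u)=0$, so only one term is nonzero. This term has $q=Q_J$, and is therefore a multiple of some $z_j$ with $j\in J$ and $Q^*(z_j)=Q_J$. This completes the induction.

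For $k=m+1$, the set $J$ is empty, so every $g\in\mathcal A_{m+1}$ has $q(g^Tz)=0$. The constraints then force $\tau(g^Tz,\gamma_l^Tz)=0$ for all $l\le m$, and (\ref{tau1}) gives $g_1=\dots=g_m=0$. The converse follows from independence. \qed

\subsection*{The Proof of Theorem \ref{th:sample}}

We again take $\Omega=I_p$, and put $s=\{p\log p+\log(1/\eta)\}/n$. Then $1/n\le s\le1$. We first establish two uniform approximations.

\medskip\noindent{\bf Claim.} {\it There is an absolute constant $K_1\ge1$ such that, for each $\theta\in(0,1]$, the following holds with probability at least $1-\eta$, for all replacements, all $g,g'\in\mathbb R^p$ and all $j\le m$. With $\alpha=K_1(\sqrt s+\varepsilon)$,
\begin{equation}\label{e1}
|\hat q(g)-q(g^Tz)|\le\alpha,\qquad|\hat\tau(g,g')-\tau(g^Tz,g'^Tz)|\le\alpha.
\end{equation}
Let $u=g^Tz-g_jz_j$ have its population law. Let $\hat X$ be independent of $u$, with the empirical law of the data projected on $g_je_j$. Then}
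\begin{equation}\label{e2}
|\hat q(g)-q(\hat X+u)|\le K_1\{\theta v(u)+s/\theta+\varepsilon\}.
\end{equation}

\medskip\noindent{\it Proof of the claim.}
The replacements change each empirical law by at most $\varepsilon$ in total variation. They thus change each $\rho$-distance by at most $2\varepsilon$, and $\hat\tau$ by at most $4\varepsilon$. By part 3 of Lemma \ref{lem:q}, it is enough to bound the $\rho$-distances and the error of $\hat\tau$ for the clean sample. Write $P_n$ for its empirical measure and $P$ for the population law.

We use three standard facts. All the classes below depend continuously on finite-dimensional parameters, so there are no measurability problems.

(a) Call a class of functions {\it of order $p$} if it is bounded by $K$ and its $\xi$-covering numbers in $L_2(P')$ are at most $(K/\xi)^{Kp}$, for all laws $P'$ and all $0<\xi\le1$. The functions bounded by one in a linear space of dimension at most $p+1$ form such a class. So do the compositions of $\kappa$, $\kappa'$ or $\psi$ with the members of such a space, since these three functions are differences of bounded monotone functions. Sums and products of two such classes are again of order $p$. See van der Vaart and Wellner (1996, Section 2.6).

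(b) Suppose that a class has an envelope $H\le K$, that its $\xi\|H\|_{L_2(P')}$-covering numbers are at most $(K/\xi)^{Kp}$ for all $P'$, and that $\sup_fPf^2\le\sigma^2\le PH^2$. Then, with $L=\log(K\|H\|_{L_2(P)}/\sigma)$,
\[
E\sup_f|(P_n-P)f|\le K\left(\sigma\sqrt{pL/n}+pL/n\right).
\]
This is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014).

(c) For a class bounded by $K$ with variances at most $\sigma^2$, the supremum $S=\sup_f|(P_n-P)f|$ satisfies $S\le K(ES+\sigma\sqrt{y/n}+y/n)$ with probability at least $1-e^{-y}$. This is Talagrand's inequality; see Bousquet (2002).

Apply (b) and (c), with constant $H$ and $\sigma$, to the union of the classes $\{\kappa(g^Tz-y)\}$ and $\{\psi(g^Tz-y)\psi(g'^Tz-y')\}$. With probability at least $1-e^{-ns}\ge1-\eta/4$, the supremum is at most $K\sqrt s$. The first class controls $\rho$. The second controls $\hat\tau-\tau$, through the identity $P_n\otimes P_n-P\otimes P=(P_n-P)\otimes P_n+P\otimes(P_n-P)$. This proves (\ref{e1}).

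For (\ref{e2}), fix $j$ and $0<\delta\le1$. Let $\zeta\in\mathbb R^{p-1}$ consist of the coordinates of $z$ other than $z_j$. Let $\zeta'$ be an independent copy of $\zeta$, and put $\tilde\zeta=\zeta-\zeta'$. Consider the functions
\[
f=\kappa(az_j+b^T\zeta-y)-\kappa(az_j+b^T\zeta'-y),\qquad a,y\in\mathbb R,\quad v(b^T\zeta)\le\delta,
\]
and put $\bar f=E[f\mid z]$. These functions have mean zero, because $z_j$ is independent of $\zeta$. If $g_j=a$ and $u=b^T\zeta$, then the $\rho$-distance to be bounded is $\sup_y|P_n\bar f|$.

To bound the expectation of $\sup|P_n\bar f|$, we may first restrict $b$ to a closed ball, and then let its radius tend to infinity. The admissible vectors $b$ then form a compact set that contains a neighborhood of zero. Choose $b_1,\dots,b_{p-1}$ in this set with the largest absolute determinant. By Cramer's rule, every admissible $b$ is a combination of them with coefficients in $[-1,1]$. Put
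\[
W=\min\Big\{1,\sum_i|b_i^T\tilde\zeta|\Big\},\qquad\sigma=\sqrt{3\delta}.
\]
By (\ref{v3}), $\|W\|_2\le(p-1)\sigma$. With an independent uniform variable $V$ on $(0,1)$, define
\[
f^*=1\{W=1\}f+1\{0<W<1\}\,\frac{b^T\tilde\zeta}W\,\kappa'(az_j+b^T\zeta'+Vb^T\tilde\zeta-y).
\]
Then $f=E[Wf^*\mid z,\zeta']$ and $|f^*|\le1$. By (a), the functions $f^*$ form a class of order $p$. Covering this class under the law proportional to $W^2dP'$ shows that the class $\{Wf^*\}$ satisfies the covering condition in (b) with $H=W+\sigma$. Here $\sigma\le\|H\|_2\le p\sigma$. Moreover, $|Wf^*|\le\min\{1,|b^T\tilde\zeta|\}$, so the second moments are at most $\sigma^2$. Jensen's inequality and (b) now give
\[
E\sup|P_n\bar f|\le K(\sqrt{\delta s}+s).
\]
By (c), with probability at least $1-e^{-y}$,
\[
\sup|P_n\bar f|\le K\left\{\sqrt{\delta(s+y/n)}+s+y/n\right\}.
\]
This bound also holds for $\delta>1$, as the class is then the same as for $\delta=1$.

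Use it with $\delta_l=2^ls/\theta^2$ and $y_l=2^{l+1}ns$, for all $l\ge0$ and all $j$. The right side is at most $K\theta\delta_l$. The total probability of failure is at most $2pe^{-2ns}\le\eta/4$. For a given $u$, the first $l$ with $v(u)\le\delta_l$ satisfies $\delta_l\le2v(u)+s/\theta^2$. This proves (\ref{e2}) and the claim.

\medskip
Take $\theta=\lambda/(4K_1)$, work on the event in the claim, and put $\beta=20K_1^2r/\lambda^2$. If the constant in the theorem is large enough, then
\[
\alpha\le\lambda^2/100\quad\mbox{and}\quad\alpha+4\sqrt\beta<\lambda/80.
\]
Note also that $1/n\le\alpha$ and $\lambda<1$. We prove by induction on $k\le m$ that the indices $j_k$ can be chosen distinct, with
\begin{equation}\label{ind}
\hat\gamma_k^Tz=a_kz_{j_k}+u_k,\qquad v(u_k)\le\beta,\qquad q(a_kz_{j_k})\ge q(\hat\gamma_k^Tz)\ge\lambda/2.
\end{equation}
Assume this for all $l<k$, and define $J$ and $Q_J\ge\lambda$ as in the previous proof. By (\ref{tau3}) and (\ref{e1}), for all $g$ and all $l<k$,
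\begin{equation}\label{tauhat}
|\hat\tau(g,\hat\gamma_l)-\tau(g^Tz,a_lz_{j_l})|<\lambda/80.
\end{equation}
From now on, write $g=\hat\gamma_k$ and $t=\hat q(g)$.

\medskip\noindent{\it Step 1: the remaining sources are admissible.}
If $j\in J$ and $\hat q(ae_j)\ge\lambda/2$, then $ae_j\in\hat{\mathcal A}_k$ by (\ref{tauhat}) and independence. Together with (\ref{e1}), this gives $t\ge Q_J-2\alpha$. In particular,
\[
t-2\alpha\ge\max\{\lambda/2,\,t/2\}.
\]

\medskip\noindent{\it Step 2: the earlier sources are excluded.}
Let $l<k$. Since $g\in\hat{\mathcal A}_l$, we have $\hat q(\hat\gamma_l)\ge t-1/n$. Hence $q(a_lz_{j_l})\ge t-2\alpha\ge t/2$. Also, $q(g^Tz)\ge t-\alpha>t/2$. If $q(g_{j_l}z_{j_l})\ge t/2$, then (\ref{tau2}) and (\ref{tauhat}) give
\[
|\hat\tau(g,\hat\gamma_l)|>t/8-\lambda/80\ge t/10,
\]
which contradicts $g\in\hat{\mathcal A}_k$. Thus $q(g_{j_l}z_{j_l})<t/2$.

\medskip\noindent{\it Step 3: one new source dominates.}
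Every term of $g^Tz$ has $q\le\max\{t/2,Q_J\}\le t+2\alpha$. By (\ref{many}), the sum $u$ of all the terms but one satisfies $t-\alpha\le e^{-v(u)}(t+2\alpha)$. Therefore
\[
v(u)\le\frac{3\alpha}{t-\alpha}\le\frac{6\alpha}\lambda\le\frac\lambda{16},\qquad q(u)\le\frac\lambda8<q(g^Tz).
\]
By (\ref{two}), the omitted term has $q\ge q(g^Tz)>t/2$. By Step 2, it is $g_jz_j$ for some $j\in J$. We put $j_k=j$, $a_k=g_j$ and $u_k=u$. It remains to show that $v(u)\le\beta$.

\medskip\noindent{\it Step 4: the rate.}
Let $\hat X$ be as in the claim. Then $q(\hat X)=\hat q(g_je_j)\ge t-2\alpha\ge\lambda/2$. By Step 1, $g_je_j\in\hat{\mathcal A}_k$, so $q(\hat X)\le t+1/n$. Moreover, $v(\hat X)\ge\lambda/4\ge v(u)$ and $q(u)\le q(\hat X)$. Inequality (\ref{two}) holds for all laws, including empirical ones, and gives
\[
q(\hat X+u)\le e^{-2v(u)}(t+1/n).
\]
We combine this with (\ref{e2}), using $t\ge\lambda/2$ and $1-e^{-2v}\ge v$ for $v\le1/2$. The result is
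\[
\frac{\lambda v(u)}2\le\frac1n+\frac{\lambda v(u)}4+\frac{4K_1^2s}\lambda+K_1\varepsilon.
\]
Hence $v(u)\le\beta$, and (\ref{ind}) is proved. It implies that $v(a_kz_{j_k})\ge\lambda/4=v(z_{j_k})$, so $|a_k|\ge1$.

\medskip
Finally, let $m=p$, and let $g_{ki}$ be the coordinates of $\hat\gamma_k$. All partial sums of $u_k$ have spread at most $\beta\le1/6$. Adding one term at a time and using (\ref{v1}), we get
\[
\sum_{i\ne j_k}v(g_{ki}z_i)\le2v(u_k)\le2\beta.
\]
The concavity of $y\mapsto1-e^{-y}$ gives $v(az_i)\ge\min\{1,a^2\}v(z_i)$. Thus
\[
\sum_{i\ne j_k}\min\{1,g_{ki}^2\}\le8\beta/\lambda<1,
\]
and the minima may be dropped. Let $C\in\mathcal C$ divide row $k$ by $a_k$ and move it to position $j_k$, for every $k$. Then $(p-1)\hat D^2\le8p\beta/\lambda$, and so $\hat D^2\le320K_1^2r/\lambda^3$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
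\item Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.
\item Arak, T. V. and Zaitsev, A. Yu. (1988). Uniform limit theorems for sums of independent random variables. {\it Proc. Steklov Inst. Math.} 174.
\item Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\it C. R. Math. Acad. Sci. Paris} 334, 495--500.
\item Brezis, H. and Browder, F. E. (1976). A general principle on ordered sets in nonlinear functional analysis. {\it Adv. Math.} 21, 355--364.
\item Chen, A. and Bickel, P. J. (2005). Consistent independent component analysis and prewhitening. {\it IEEE Trans. Signal Process.} 53, 3625--3632.
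\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. {\it Ann. Statist.} 42, 1564--1597.
\item Comon, P. (1994). Independent component analysis, a new concept? {\it Signal Process.} 36, 287--314.
\item Delfosse, N. and Loubaton, P. (1995). Adaptive blind separation of independent sources: a deflation approach. {\it Signal Process.} 45, 59--83.
\item Donoho, D. (1981). On minimum entropy deconvolution. In {\it Applied Time Series Analysis II}, 565--608. Academic Press.
\item Ekeland, I. (1974). On the variational principle. {\it J. Math. Anal. Appl.} 47, 324--353.
\item Esseen, C.-G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. {\it Z. Wahrsch. Verw. Gebiete} 5, 210--216.
\item Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
\item Hampel, F. R. (1971). A general qualitative definition of robustness. {\it Ann. Math. Statist.} 42, 1887--1896.
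\item Huber, P. J. (1985). Projection pursuit. {\it Ann. Statist.} 13, 435--475.
\item Hyv\"arinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. {\it IEEE Trans. Neural Netw.} 10, 626--634.
\item Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2012). On asymptotics of ICA estimators and their performance indices. arXiv:1212.3953.
\item Jha, A., Besserve, M. and Buchholz, S. (2026). Linear independent component analysis via optimal transport. arXiv:2607.14081.
\item Jia, H., Kothari, P. K. and Vempala, S. S. (2023). Beyond moments: robustly learning affine transformations with asymptotically optimal error. arXiv:2302.12289.
\item Kothari, P. K. and Steurer, D. (2017). Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.
\item Laplante, F., Ambroise, C. and Humbert, P. (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.
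\item Leyder, S., Raymaekers, J., Rousseeuw, P. J., Van Deuren, T. and Verdonck, T. (2025). Independent component analysis by robust distance correlation. arXiv:2505.09425.
\item Nason, G. P. (2001). Robust projection indices. {\it J. R. Stat. Soc. B} 63, 551--567.
\item Ollila, E. (2010). The deflation-based FastICA estimator: statistical analysis revisited. {\it IEEE Trans. Signal Process.} 58, 1527--1541.
\item Radoji\v{c}i\'c, U., Nordhausen, K. and Oja, H. (2020). Notion of information and independent component analysis. {\it Appl. Math.} 65, 311--330.
\item Steutel, F. W. and van Harn, K. (2004). {\it Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Virta, J. (2018). On characterizations of the covariance matrix. arXiv:1810.01147, revised version.
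\end{list}

\end{document}
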